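\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\DFA}{\textsc{dfa}\xspace}
\newcommand{\twoexp}{2\textsc{exptime}\xspace}
\newcommand{\Avoid}{\textsc{Avoid}\xspace}
\newcommand{\Fe}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\Fl}{\mathcal{F}_{<\varepsilon_0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\true}{\mathit{true}}
\newcommand{\stp}{\mathtt{stop}}
\newcommand{\play}{\mathsf{play}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\Flat}{\mathsf{Flat}}
\newcommand{\old}{\mathsf{old}}
\newcommand{\new}{\mathsf{new}}
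\newcommand{\chk}{\mathsf{check}}
\newcommand{\fin}{\mathsf{end}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Avoiding Inexcusable Responsibility with Stopping Strategies\\ in Partly Exogenous \LTLf Environments Is $\Fe$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent bears inexcusable passive responsibility for an outcome if a strategy dominating its own would have prevented it. De Giacomo, Lorini, Parker, and Parretti ground this notion in \LTLf best-effort synthesis and obtain bounds within \twoexp. In their model every environment atom may react to the agent. We allow some atoms to be declared exogenous, and we keep full observability and stopping strategies. We prove that deciding whether some stopping strategy avoids inexcusable responsibility is then $\Fe$-complete. The lower bound uses three atoms and no environment specification, and the upper bound allows any \LTLf environment specification. The problem is thus decidable, but no function provably total in Peano arithmetic bounds its running time or the size of a smallest solution. Checking a given strategy remains elementary, as does the existence problem when the environment atoms are all reactive or all exogenous.
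\end{abstract}

\section{Introduction}

Judgements of responsibility compare what an agent did with what would have happened had it acted otherwise. \citet{DLPP24,DLPP25} formalize this comparison for outcomes written in Linear Temporal Logic on finite traces (\LTLf). Their central notion is \emph{inexcusable passive responsibility}: the outcome occurred, and an alternative strategy that is never worse would have prevented it. A strategy is free of this risk exactly when it is best-effort \citep{ADR21} for preventing the outcome. Their complexity bounds, both for checking and for responsibility-aware synthesis, are at most doubly exponential.

Every counterfactual comparison holds part of the world fixed. In structural models of responsibility this part consists of the exogenous variables \citep{CH04}. In the \LTLf model, by contrast, all environment atoms may change once the agent deviates. Consider a variant of the plant-care example of \citet{DLPP24}. A robot can leave a plant in the yard, where it survives if it rains, or by the fence, where it survives if it rains or a neighbour waters it. The fence is plainly the better choice. Yet the model excuses the yard, because one environment strategy sends rain only if the robot chooses the yard.

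The natural repair is to say that the neighbour may react to the robot while the rain may not. We determine the cost of this repair. We declare a subset of the environment atoms exogenous and change nothing else. In particular, the agent observes everything and must eventually stop. We show that deciding whether it can avoid inexcusable responsibility becomes complete for the fast-growing class $\Fe$ \citep{Schmitz16}, which lies far above the primitive recursive problems. One exogenous atom and one reactive atom suffice for hardness. Both are needed, since the problem is elementary if either kind is absent.

The reason is that an excuse becomes a joint property of many plays. At each history, the plays that extend it and share the same weather must together refute every alternative available there. These requirements are nested in the way the histories are. We use the nesting to simulate nested counter systems \citep{DT16,BS26}. For the upper bound we show that boundedly many levels of nesting matter, and apply a well-quasi-order argument in the style of \citet{FS01}.

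Several ingredients have precedents. Comparing strategies under the same external inputs is the idea of remorse-free dominance \citep{DF11}. Local characterizations of undominated strategies against a reactive opponent are due to \citet{Berwanger07} and \citet{Faella09}, and \citet{BPRS17} study their existence under imperfect information. The closest technique is that of \citet{CD14}. They use the plays that a blind opponent cannot distinguish as counters, and obtain non-elementary memory lower bounds for stochastic games. We borrow this view of plays as a population. Our contribution is to show that dominance organizes the population into a hierarchy, and to determine the resulting complexity.

\section{Preliminaries}

We assume familiarity with \LTLf \citep{DV13} and use two facts. Every formula has an equivalent \DFA computable in doubly exponential time \citep{DV15}. Every first-order sentence over nonempty finite traces has an equivalent \LTLf formula \citep{Kamp68}, which can be computed in primitive recursive time through a counter-free automaton \citep{Wilke99}.

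The agent controls the atoms in $\Y$ and the environment controls those in $\X$. The agent moves first in each round. An \emph{agent strategy} is a map $\sigma:(2^\X)^*\to 2^\Y\cup\{\stp\}$. Following \citet{DLPP24}, all agent strategies are \emph{stopping}: they reach $\stp$ along every infinite sequence of environment moves. By K\H{o}nig's lemma, a strategy is then a finite tree. If it is given by a terminating transducer with $n$ states, its height is at most $n$. A \emph{history of $\sigma$} is a finite trace that follows $\sigma$ and does not pass a $\stp$. We write $\sigma_h$ for the subtree of $\sigma$ at such a history $h$.

An \emph{environment strategy} is a map $\eta:(2^\Y)^+\to 2^\X$. It \emph{enforces} a formula $\E$ if all nonempty finite traces consistent with it satisfy $\E$. The set of these strategies is $\Sigma_\E$. The trace produced by $\sigma$ and $\eta$ is $\play(\sigma,\eta)$.

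Fix a goal $\varphi$ and a set $\Sigma$ of environment strategies. Then $\sigma'$ \emph{dominates} $\sigma$ if $\play(\sigma,\eta)\models\varphi$ implies $\play(\sigma',\eta)\models\varphi$ for all $\eta\in\Sigma$. It does so \emph{strictly} if $\sigma$ does not also dominate $\sigma'$. A strategy is \emph{best-effort} if nothing strictly dominates it. We allow stopping at once and count the empty play as violating $\varphi$. This is harmless: that strategy strictly dominates nothing, and it is best-effort only if all strategies are.

We use the fast-growing functions $F_\alpha$ and the classes of \citet{Schmitz16}. The class $\Fl$ consists of the functions computable in time bounded by an iterate of some $F_\alpha$ with $\alpha<\varepsilon_0$. These are the computable functions provably total in Peano arithmetic \citep{SW12}. The class $\Fe$ consists of the problems decidable in time $F_{\varepsilon_0}(p(n))$ for some $p\in\Fl$, and hardness refers to reductions in $\Fl$. No $\Fe$-hard problem is decidable within a time bound in $\Fl$ \citep[Section~5]{Schmitz16}.

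For finite rooted unordered labelled trees, $T\preceq T'$ means that $T$ is obtained from $T'$ by deleting proper subtrees. Equivalently, some injection from $T$ to $T'$ preserves the root, parents, and labels. Roots are at level $1$. A sequence $T_0,T_1,\dots$ is \emph{bad} if $T_i\not\preceq T_j$ whenever $i<j$. Bounds of the following kind are known \citep{HSS14,BS26}. The Supplementary Material derives this uniform version and contains all other deferred proofs.

\begin{lemma}\label{lem:bad}
There is $p\in\Fl$ such that the following holds for all $M$. A bad sequence of trees over $M$ labels, in which $T_n$ has at most $M$ levels and at most $M^{n+1}$ nodes, has length at most $F_{\varepsilon_0}(p(M))$.
\end{lemma}

\section{Responsibility with Exogenous Atoms}

\begin{definition}[Exogenous Atoms]
For $\W\subseteq\X$, let $\Sigma_{\E,\W}$ be the set of $\eta\in\Sigma_\E$ such that $\eta(Y_0\cdots Y_n)\cap\W$ depends only on $n$. The atoms in $\W$ are \emph{exogenous} and those in $\X\setminus\W$ are \emph{reactive}.
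\end{definition}

The next definition is that of \citet{DLPP24}, with $\Sigma_{\E,\W}$ in place of $\Sigma_\E$. Their setting is the case $\W=\emptyset$.

\begin{definition}[Inexcusable Passive Responsibility Anticipation]
The agent anticipates inexcusable passive responsibility for an outcome $\psi$ under $\sigma$, $\E$, and $\W$ if there are $\eta\in\Sigma_{\E,\W}$ and $\sigma'$ such that $\play(\sigma,\eta)\models\psi$, $\play(\sigma',\eta)\models\neg\psi$, and $\sigma'$ dominates $\sigma$ for $\neg\psi$ over $\Sigma_{\E,\W}$. Otherwise $\sigma$ is \emph{blameless}.
\end{definition}

Throughout, $\varphi=\neg\psi$. The definition says that $\sigma$ is blameless iff it is best-effort for $\varphi$ over $\Sigma_{\E,\W}$.

\begin{definition}[Responsibility Avoidance, \Avoid]
Given $\Y$, $\X$, $\W$, and \LTLf formulas $\psi$ and $\E$, decide whether a blameless stopping strategy exists.
\end{definition}

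\paragraph{The Role of Stopping.}
The existence theorem for best-effort strategies \citep{ADR21} does not guarantee termination, and \Avoid has negative instances even for $\W=\emptyset$. For example, if $\varphi=\Diamond x$ with $x\in\X$ and $\E=\true$, waiting one more round always improves a stopping strategy.

It makes no difference whether the \emph{alternatives} must stop, if infinite plays count as failures. Suppose that a possibly non-stopping $\sigma'$ strictly dominates a stopping $\sigma$. The environment strategies against which $\sigma$ succeeds form a compact set, so $\sigma'$ succeeds against all of them within a common time bound. A late enough truncation of $\sigma'$ then strictly dominates $\sigma$. Thus \Avoid also asks whether some best-effort strategy, in the unrestricted sense, always terminates.

\medskip
Our results are the following three theorems, summarized in Table~\ref{tab}.

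\begin{theorem}\label{thm:main}
\Avoid is $\Fe$-complete. It is $\Fe$-hard already for $\Y=\{y\}$, $\X=\{w,r\}$, $\W=\{w\}$, and $\E=\true$.
\end{theorem}

\begin{theorem}\label{thm:size}
For every $f\in\Fl$ there is an outcome $\psi$, in the three-atom setting of Theorem~\ref{thm:main}, that has a blameless stopping strategy but none of height at most $f(|\psi|)$. Hence it has no blameless terminating transducer with at most $f(|\psi|)$ states.
\end{theorem}

\begin{theorem}\label{thm:easy}
Checking whether a given terminating transducer is blameless takes elementary time. \Avoid is in \twoexp if $\W=\emptyset$, and is elementary if $\W=\X$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|}
\hline
\textbf{Environment atoms} & \textbf{Checking a strategy} & \textbf{Existence (\Avoid)}\\ \hline\hline
All reactive & \twoexp-complete \citep{DLPP24} & in \twoexp\\ \hline
All exogenous & elementary & elementary\\ \hline
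Both kinds & elementary & $\Fe$-complete\\ \hline
\end{tabular}
\caption{Complexity of blamelessness for stopping strategies under full observability.}
\label{tab}
\end{table}

\begin{example}
Let $y$ mean that the plant is left by the fence, $w$ that it rains, and $r$ that the neighbour waters. The plant survives iff $\varphi=w\vee(y\wedge r)$ holds in the first round. Let $\E=\true$. For $\W=\emptyset$, playing $\neg y$ and stopping is blameless, because the environment may answer $\neg y$ with $\{w\}$ and $y$ with $\emptyset$. Any $\E$ that permits each of these answers permits their combination. For $\W=\{w\}$ the combination is excluded, and playing $y$ strictly dominates playing $\neg y$.
\end{example}

\section{Blamelessness and Strategy Properties}

Let $A=2^\Y$, $C=2^\W$, and $B=2^{\X\setminus\W}$, so that a round is a triple $(a,c,b)$. We call the elements of $\Omega=C^{\mathbb N}$ \emph{weathers}. A member of $\Sigma_{\E,\W}$ is a pair $(v,\rho)$ with $v\in\Omega$ and $\rho:A^+\to B$. For $P\subseteq\Omega$, put $c^{-1}P=\{v: cv\in P\}$. If a history $h$ has exogenous part $u\in C^*$, its possible future weathers form the set
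\[
K(h)=\{v: h\text{ is consistent with some }(uv,\rho)\in\Sigma_{\E,\W}\}.
\]

\begin{lemma}\label{lem:arena}
One can compute in elementary time a finite Boolean algebra $\D_0$ of $\omega$-regular subsets of $\Omega$ closed under each $c^{-1}$, a complete \DFA $(Q,q_0,\delta,Q_F)$ for $\varphi$ with all states reachable, and sets $K_q\in\D_0$, such that $K(h)=K_q$ whenever $h$ leads to $q$.
\end{lemma}

Let $\D_{n+1}=\{P: c^{-1}P\in\D_n\text{ for all }c\}$. These Boolean algebras increase with $n$, and $\D_n$ has at most $|C|^n|\D_0|$ minimal nonempty members. For $\E=\true$ we may take $\D_0=\{\emptyset,\Omega\}$ and $K_q=\Omega$.

A strategy $t$ is either $\stp$, or has a first move $a\in A$ and subtrees $t_{c,b}$. Define
\[
\Pos_q(\stp)=\begin{cases}K_q& q\in Q_F\\ \emptyset& q\notin Q_F\end{cases}
\qquad\qquad
\Pos_q(t)=\bigcup_{c,b}c\cdot\Pos_{\delta(q,a,c,b)}(t_{c,b}).
\]
Define $\Neg_q$ in the same way, with the two cases for $\stp$ exchanged. By induction, $\Pos_q(t)$ is the set of future weathers under which $t$, started after a history leading to $q$, may satisfy $\varphi$. Likewise, $\Neg_q(t)$ is the set under which it may violate $\varphi$. Their union is $K_q$. They can overlap, because the reactive atoms also affect the outcome.

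Say that $t'$ \emph{beats} $t$ at $q$ if their first moves in $A\cup\{\stp\}$ differ and
\[
\Pos_q(t)\cap\Neg_q(t')=\emptyset,\qquad \Neg_q(t)\cap\Pos_q(t')\neq\emptyset .
\]
Say that $t$ is \emph{good at $q$} if no subtree of $t$, including $t$ itself, is beaten at the state that it reaches from $q$.

\begin{lemma}\label{lem:local}
A strategy is blameless iff it is good at $q_0$.
\end{lemma}

\section{Hardness Construction}

A \emph{nested counter system} has a finite set $S$ of labels, a depth $k$, and rules $(s_1,\dots,s_i)\to(s'_1,\dots,s'_j)$ with $1\le i,j\le k$. Its configurations are the $S$-labelled trees with at most $k$ levels. A rule applies to a path from the root labelled $s_1,\dots,s_i$. It gives the $l$-th node the label $s'_l$ for each $l\le\min(i,j)$. If $j>i$, it attaches a new path labelled $s'_{i+1},\dots,s'_j$ below the $i$-th node. If $j<i$, it deletes the subtree at the $(j+1)$-th node. \emph{Coverability} asks whether a given $T_{\rm in}$ can reach some $T\succeq T_{\rm out}$, for a given $T_{\rm out}$. With $k$ part of the input, it is $\Fe$-complete. This is Theorem~2 of \citet{DT16}, whose hardness proof was repaired by \citet{BS26}.

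\paragraph{Scripts.}
We describe runs by trees $Z$ with at most $k$ levels whose nodes carry an \emph{old} and a \emph{new} label from $S\cup\{\bot\}$. Let $\old(Z)$ consist of the nodes whose old label is not $\bot$, with those labels, and define $\new(Z)$ similarly.

A \emph{step tree} for the rule above has a path $x_1,\dots,x_{\max(i,j)}$ from the root, where $x_l$ is labelled $(s_l,s'_l)$ and missing entries are $\bot$. Every other node has a label $(s,s)$ with $s\in S$, and lies below no $x_l$ with $l>\min(i,j)$. For a step tree $Z$ we have $\old(Z)\to\new(Z)$. Conversely, each step $T\to T'$ has a step tree $Z$ with $\old(Z)\preceq T$ and $\new(Z)=T'$.

Write trees as bracket words, with siblings in any order. Both brackets of a node record its level and its two labels. Let $\Gamma$ be the set of these brackets together with an end marker $\$$. A \emph{script} is a word $Z_0Z_1\cdots Z_{n+1}\$$ with $n\geq0$ such that:
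\begin{itemize}
\item $Z_0$ has all old labels $\bot$ and $\new(Z_0)=T_{\rm in}$;
\item $Z_1,\dots,Z_n$ are step trees;
\item $Z_{n+1}$ has all new labels $\bot$ and $\old(Z_{n+1})=T_{\rm out}$;
\item no node is labelled $(\bot,\bot)$.
\end{itemize}
A script is \emph{valid} if $\old(Z_{j+1})\preceq\new(Z_j)$ for $0\le j\le n$. Steps are monotone for $\preceq$, so a valid script exists iff $T_{\rm out}$ is coverable. A \emph{$d$-critical} symbol is a closing bracket of level $d+1$ whose old label is not $\bot$.

\paragraph{Blocks.}
Let $\Y=\{y\}$, $\X=\{w,r\}$, $\W=\{w\}$, and $\E=\true$. Besides $\Gamma$ we use the \emph{probe} symbols $\chk_d$ and $\fin_d$ for $0\le d\le k$. Choose $\ell$ and a surjection from $\{0,1\}^{\ell-1}$ onto $\{\mathit{pass},\mathit{cover},\mathit{resign}\}\times\Gamma$. Number all symbols, including the probes, by $\ell+1,\dots,m$.

Cut a trace into \emph{blocks} after each position where $w$ holds, ignoring an unfinished last block. A block whose length is in $\{\ell+1,\dots,m\}$ carries the \emph{symbol} with that number. Its \emph{mode} and \emph{guess} are given by the values of $y$ at its positions $2,\dots,\ell$. Blocks of any other length are \emph{junk}. A block is \emph{flagged} if $y$ holds at its first position. It is \emph{quiet} if $r$ holds nowhere in it, and a \emph{fork} if $r$ holds exactly at its last position. Thus the weather chooses symbols, the agent chooses flags, modes and guesses, and the reactive atom chooses forks.

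\paragraph{The Goal.}
A monitor reads the blocks in order until it accepts or rejects. This \emph{verdict} is final, and $\varphi$ holds iff the monitor has accepted. The monitor starts as a newborn \emph{worker} of level $0$. A worker of level $d$ applies the first rule that fits.
\begin{itemize}
\item[(W1)] If this is the worker's first block and it is flagged, the worker becomes an \emph{objector} of level $d$, which starts by reading this same block.
\item[(W2)] If the block is junk, reject.
\item[(W3)] Suppose that the symbol is in $\Gamma$ and the mode is not \emph{resign}. If the block is quiet, continue. If it is a fork carrying an opening bracket of level $d+1$, and the worker has read no closing bracket of level $d$, then a newborn worker of level $d+1$ takes over from the next block. Its \emph{label} is the new label of that bracket. Otherwise reject.
\item[(W4)] In all remaining cases, accept if the block is quiet and one of (A1)--(A3) holds, and reject otherwise.
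\end{itemize}
The acceptance conditions are as follows.
\begin{itemize}
\item[(A1)] The symbol is $\fin_d$ and the mode is \emph{resign}. If $d=0$, we also require that the earlier symbols form a script, or that some earlier block has a guess different from its symbol.
\item[(A2)] $d\ge1$, the symbol is $\chk_d$, and the mode is \emph{cover}.
\item[(A3)] $d\ge1$, the symbol is $\chk_{d-1}$, and the mode is \emph{resign}. The previous symbol is a closing bracket of level $d$ whose old label is the worker's label. The worker has read exactly one opening bracket of level $1$. No block after the last opening bracket of level $d$ has mode \emph{cover}.
\end{itemize}
An objector of level $d$ ignores $r$ and applies the first rule that fits.
\begin{itemize}
\item[(O1)] If the block is junk, accept.
\item[(O2)] If the symbol is $\fin_d$, reject.
\item[(O3)] If the mode is \emph{resign}, accept if the previous symbol is $d$-critical and the current one is not $\chk_d$, and reject otherwise.
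\item[(O4)] Continue if the symbol equals the guess, and accept otherwise.
\end{itemize}

This goal is first-order definable. Being junk, and the attributes of a non-junk block, depend on boundedly many positions. Since brackets carry their levels, correct nesting is a local condition, and matching brackets and parents are definable. Hence scripts are definable. Assume that no verdict precedes a given block. The objector, if any, starts at the first flagged block that begins the trace or follows a fork. The current level, label, and time of birth are given by the last fork read by a worker. Each rule is therefore first-order, and so is the statement that some block accepts and no earlier block gives a verdict. We obtain an \LTLf formula $\varphi$ in primitive recursive time.

\begin{lemma}\label{lem:hard}
The goal $\varphi$ has a best-effort strategy over $\Sigma_{\true,\{w\}}$ iff a valid script exists.
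\end{lemma}

Intuitively, while the weather spells a script, the reactive choices create one worker for each node, each in a different play. By (A3), a worker can vouch for one node of the next tree, and it must resign to do so. An objector is an alternative strategy that points at a child of that node. The agent has an excuse against it only if some child of the worker vouches for that child. Excuses against all objectors therefore amount to embeddings between consecutive trees.

\section{Decision Techniques}

\paragraph{Checking.}
For $P,N\subseteq\Omega$, let $\Safe(P)$ be the set of pairs $(q,a)\in Q\times(A\cup\{\stp\})$ such that some $t$ with first move $a$ has $\Neg_q(t)\cap P=\emptyset$. Define $\Gain(P,N)$ by also requiring $\Pos_q(t)\cap N\neq\emptyset$. A strategy $t$ with first move $a$ is then beaten at $q$ iff $(q,a')\in\Gain(\Pos_q(t),\Neg_q(t))$ for some $a'\ne a$. Since strategies are finite, these sets are the least solution of the following equations, where $a\in A$ and $a'\in A\cup\{\stp\}$:
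\begin{equation}\label{eq:rec}
\begin{aligned}
(q,\stp)\in\Safe(P)&\iff q\in Q_F\text{ or }K_q\cap P=\emptyset,\\
(q,\stp)\in\Gain(P,N)&\iff q\in Q_F\text{ and }K_q\cap N\ne\emptyset,\\
(q,a)\in\Safe(P)&\iff\forall c,b\ \exists a':\ (\delta(q,a,c,b),a')\in\Safe(c^{-1}P),\\
(q,a)\in\Gain(P,N)&\iff(q,a)\in\Safe(P)\text{ and }\\
&\qquad\quad\exists c,b,a':\ (\delta(q,a,c,b),a')\in\Gain(c^{-1}P,c^{-1}N).
\end{aligned}
\end{equation}
For a strategy $\sigma$ of height $n$, the algorithm $\textsc{Check}(\sigma)$ is:
\begin{enumerate}
\item Compute the sets $\Pos$ and $\Neg$ of every subtree of $\sigma$. They lie in $\D_n$.
\item Solve \eqref{eq:rec} for all $P,N\in\D_n$ by a least-fixpoint computation.
\item Return \emph{true} iff no subtree is beaten.
\end{enumerate}
It is correct by Lemma~\ref{lem:local}, and takes time elementary in $n$ and the input size.

\paragraph{Existence.}
It remains to bound the height of a smallest blameless strategy. Call $t$ \emph{flat} at $q$ if $\Pos_q(t)\cap\Neg_q(t)=\emptyset$, that is, if the weather alone decides its outcome. Say that $t$ has \emph{rank at most $n$} at $q$ if every subtree at depth $n$ is flat and has its $\Pos$ set in $\D_0$. Every strategy has finite rank.

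\begin{lemma}\label{lem:rank}
Let $t$ be good at $q$, with first move $a$.
\begin{enumerate}
\item[(a)] If $t$ is not flat, then $a\neq\stp$ and $(q,a')\notin\Safe(\Pos_q(t))$ for all $a'\ne a$.
\item[(b)] If $t$ is flat and $\Pos_q(t)\in\D_n$, then $t$ has rank at most $n$.
\item[(c)] If $t$ has rank at most $n$, then it has rank at most $n+1$, and $\Pos_q(t)\in\D_n$. Moreover, some strategy of height at most $n+|Q||\D_0|$ is good at $q$.
\end{enumerate}
\end{lemma}

The condition in (a) survives when $\Pos_q(t)$ grows. This is the monotonicity that we exploit. Flat strategies are handled by a finite summary instead. Define
\begin{align*}
\Miss(P)&=\{K\in\D_0: K\cap P=\emptyset\},\\
\Flat(P)&=\{q:\text{some $t$ good at $q$ has }\Pos_q(t)\subseteq P\text{ and }\Neg_q(t)\cap P=\emptyset\},\\
\mu(P)&=\Miss(P)\cup\Safe(P),\\
\theta(P)&=\big(\mu(P),\ \Miss(\Omega\setminus P),\ \Gain(P,\Omega\setminus P),\ \Flat(P)\big).
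\end{align*}
Both $\mu$ and $\theta$ take elementarily many values.

\begin{lemma}\label{lem:comp}
Let $P,P'\subseteq\Omega$.
\begin{enumerate}
\item[(a)] If $P\subseteq P'$, then $\mu(P')\subseteq\mu(P)$.
\item[(b)] If $\mu(c^{-1}P')\subseteq\mu(c^{-1}P)$ for all $c$, then $\mu(P')\subseteq\mu(P)$.
\item[(c)] If $\theta(c^{-1}P')=\theta(c^{-1}P)$ for all $c$, then $\theta(P')=\theta(P)$.
\end{enumerate}
\end{lemma}

We record the nested requirements in trees. A \emph{demand} is a finite unordered tree whose labels are values of $\mu$, values of $\theta$, or states. Nodes of the first kind are called \emph{groups}, and only groups may have children. An \emph{$n$-solution} assigns a set $P_z\in\D_n$ to each node $z$ so that:
\begin{itemize}
\item if $z$ is a group, then $P_z$ is the union of the sets of its children, and $\mu(P_z)$ is contained in its label;
\item if $z$ is labelled by a value of $\theta$, then $\theta(P_z)$ is that value;
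\item if $z$ is labelled by a state $q$, then $P_z=\Pos_q(t)$ for some $t$ that is good at $q$ and has rank at most $n$.
\end{itemize}

\begin{lemma}\label{lem:step}
If a demand $T$ has an $(n+1)$-solution, there are demands $T_c$, for $c\in C$, that have $n$-solutions and satisfy the following for every $n'$: if all $T_c$ have $n'$-solutions, then $T$ has an $(n'+1)$-solution.
\end{lemma}

\begin{lemma}\label{lem:bound}
There is a number $M$, computable in elementary time from the input, such that if a blameless strategy exists, then one has rank at most $F_{\varepsilon_0}(p(M))$ at $q_0$. Here $p$ is the function of Lemma~\ref{lem:bad}.
\end{lemma}

The algorithm for \Avoid runs $\textsc{Check}$ on all strategies of height at most $F_{\varepsilon_0}(p(M))+|Q||\D_0|$. By Lemmas~\ref{lem:rank}(c) and~\ref{lem:bound}, it finds a blameless strategy whenever one exists.

\section{Conclusions}

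We have located a limit of the computational grounding of responsibility in \LTLf. Suppose that the model can say that one atom does not depend on the agent while another may. Blamelessness can still be checked in elementary time. Deciding whether a blameless stopping strategy exists, however, is $\Fe$-complete, and the strategies themselves can be correspondingly large.

Our bounds concern agents that must stop. We have not addressed existence for agents that may run forever, and we have not optimized the elementary bounds. The hardness construction uses reactive choices at unboundedly many rounds. It would be useful to know how much the complexity drops when these choices are limited.

\section{Supplementary Material}

We first prove Lemma~\ref{lem:hard}, using only the local characterization in Lemma~\ref{lem:local}. We then prove that characterization, the lemmas behind the algorithms, and the three theorems. Lemma~\ref{lem:bad} is proved last.

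\subsection{Hardness Proofs}

We write $\Pos_h$ and $\Neg_h$ for the sets at the state reached by $h$. A \emph{birth history} of level $d$ is one after which a newborn worker of level $d$ is about to start its first block. The empty history is the birth history of level $0$. A strategy \emph{objects} at a birth history if it plays $y$ there. We say that $\sigma$ \emph{wins} a word of symbols from $h$ if some history of $\sigma$ extends $h$ by blocks carrying that word, and the monitor accepts at the last of them. In that case every weather that begins by spelling the word lies in $\Pos_h(\sigma_h)$.

\paragraph{From a Best-Effort Strategy to a Valid Script.}
Let $\sigma$ be best-effort. By Lemma~\ref{lem:local}, no subtree of $\sigma$ is beaten.

\begin{claim}\label{cl:noobj}
The strategy $\sigma$ does not object at any of its birth histories.
\end{claim}
\begin{proof}
Suppose that it does, and keep $w$ false from that round on. Then $\sigma$ stops at some history $h$ inside the flagged block, without a verdict. So $\Pos_h(\sigma_h)=\emptyset$ and $\Neg_h(\sigma_h)=\Omega$. A strategy that waits $m+1$ further rounds succeeds by (O1) if $w$ first holds in the last of them. It therefore beats $\sigma_h$.
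\end{proof}

\begin{claim}\label{cl:oblig}
Let $h$ be a birth history of $\sigma$ of level $d$, and let $u\in\Gamma^+$ end with a $d$-critical symbol. Then $\sigma$ wins from $h$ either $u\,\chk_d$, or $u'\,\fin_d$ for some prefix $u'$ of $u$.
\end{claim}
\begin{proof}
Suppose not. Let $t$ object at $h$, guess the successive symbols of $u$ in mode \emph{pass}, and use mode \emph{resign} in the next block. Let it stop after $m(|u|+1)$ rounds. By Claim~\ref{cl:noobj}, its first move differs from that of $\sigma_h$.

Let $v\in\Pos_h(\sigma_h)$. Only workers occur on histories of $\sigma$. Hence $v$ begins by spelling a word $u''\pi$ that $\sigma$ wins from $h$, where $u''\in\Gamma^*$ and $\pi$ is a probe. Let $u'$ be the longest common prefix of $u$ and $u''$, and let $\gamma$ be the symbol after $u'$ in $u''\pi$. Under $t$ and $v$, the objector reads $u'$ without a verdict. By our supposition, $\gamma\ne\fin_d$. If $u'\ne u$, then $\gamma$ differs from the guess, and (O4) accepts. If $u'=u$, our supposition gives $\gamma\neq\chk_d$, and (O3) accepts. None of this depends on $r$, so $v\notin\Neg_h(t)$.

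Finally, $\Neg_h(\sigma_h)=\Omega$, since keeping $r$ true prevents the worker from accepting. Also $\Pos_h(t)\ne\emptyset$ by (O1). So $t$ beats $\sigma_h$, a contradiction.
\end{proof}

Define $\gamma_1\gamma_2\cdots\in\Gamma^{\mathbb N}$ by feeding $\sigma$ quiet blocks, each carrying the symbol that $\sigma$ guesses in its first $\ell$ positions. Continue arbitrarily once $\sigma$ stops. Choose $i$ larger than the height of $\sigma$. Apply Claim~\ref{cl:oblig} at the empty history, to $\gamma_1\cdots\gamma_i$ followed by a $0$-critical symbol. By the choice of $i$, the word that $\sigma$ wins must be $U\,\fin_0$ for a prefix $U$ of $\gamma_1\cdots\gamma_i$. Only the worker of level $0$ can accept $\fin_0$. So all blocks of the accepted history are quiet, and all guesses along $U$ are correct. By (A1), $U$ is a script $Z_0\cdots Z_{n+1}\$$. Since resigning causes a verdict, this worker does not resign after any proper prefix of $U$.

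We show that $U$ is valid. Consider histories of $\sigma$ whose symbols follow $U$. For a node $x$ of $U$, let \emph{worker $x$} be the worker born at the opening bracket of $x$. By (W3), its history has forks exactly at the opening brackets of $x$ and its ancestors, and is otherwise quiet. Every quiet or fork block that is not junk begins with $\ell$ positions where $w$ and $r$ are false. So the mode of worker $x$ after a given prefix of $U$ is uniquely determined, and does not depend on the next symbol.

For nodes $x,z$ of level $d$, say that $x$ \emph{matches} $z$ if worker $x$ accepts by (A3) when $\chk_{d-1}$ follows the closing bracket of $z$. Then $z$ lies in the tree after that of $x$, and the old label of $z$ is the new label of $x$. Worker $x$ resigns at that point and no earlier. Hence \emph{each node matches at most one node}.

The root of $Z_j$ matches the root of $Z_{j+1}$. To see this, apply Claim~\ref{cl:oblig} at the empty history to $u=Z_0\cdots Z_{j+1}$. This is a proper prefix of $U$, so $\sigma$ wins no word $u'\,\fin_0$ with $u'$ a prefix of $u$. It therefore wins $u\,\chk_0$, which is possible only by (A3) at level $1$.

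Next suppose that $x$ matches $z$ at level $d$, and that $z'$ is a child of $z$ whose old label is not $\bot$. Apply Claim~\ref{cl:oblig} at the birth history of worker $x$, with $u$ the part of $U$ from there through the closing bracket of $z'$. Levels increase at each birth, so the only worker of level $d$ on these histories is worker $x$. It does not resign before $z$ closes, so $\sigma$ wins no $u'\,\fin_d$ with $u'$ a prefix of $u$. Hence $\sigma$ wins $u\,\chk_d$. Condition (A2) would require worker $x$ to use mode \emph{cover} after $z$ opens, which the match of $x$ with $z$ forbids. So (A3) holds for a worker of level $d+1$ born from worker $x$. In other words, a child of $x$ matches $z'$.

Working down from the root, we obtain a map from $\old(Z_{j+1})$ to $\new(Z_j)$ that preserves the root, parents, and labels. It is injective because each node matches at most one node. Thus $U$ is valid.

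\paragraph{From a Valid Script to a Best-Effort Strategy.}
Let $U$ be a valid script. Let $e$ be the union of embeddings $\old(Z_{j+1})\to\new(Z_j)$, an injective partial map on the nodes of $U$. We define a strategy $\sigma$ that never flags a block. At the start of a block, it chooses a mode from the word $u$ of all symbols so far.
\begin{itemize}
\item If $u$ is not a proper prefix of $U$, it resigns.
\item Otherwise, if the worker has level $0$, it passes and guesses the next symbol of $U$.
\item Otherwise the worker was born at a node $x$ of $U$. If $x=e(z)$ and $u$ contains the opening but not the closing bracket of $z$, it passes. If $x=e(z)$ and $u$ ends with the closing bracket of $z$, it resigns. In all other cases it covers.
\end{itemize}
All unspecified guesses and values of $y$ are fixed arbitrarily. The strategy stops as soon as there is a verdict or the current block has $m$ positions without $w$. In the second case the block can only become junk, so no extension is accepted. Plays last at most $m(|U|+1)$ rounds, so $\sigma$ is stopping.

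The following property is immediate from (A1). For level $0$, note that the first word that is not a proper prefix of $U$ either equals $U$ or ends with a wrongly guessed symbol.
\begin{itemize}
\item[$(*)$] Let $h$ be a history of $\sigma$ at a block boundary, with no verdict and with a worker of level $d$. Along any infinite sequence of quiet blocks with symbols in $\Gamma$, the worker first resigns after some prefix $u'$, and $\sigma$ wins $u'\,\fin_d$ from $h$.
\end{itemize}

Suppose that $t$ beats $\sigma_h$ for some history $h$ of $\sigma$. We find a weather in $\Pos_h(\sigma_h)\cap\Neg_h(t)$, which is a contradiction. Since $\Neg_h(\sigma_h)\cap\Pos_h(t)\neq\emptyset$, there is no verdict at $h$ and some extension of $h$ is accepted.

We first show that $\Pos_h(\sigma_h)\neq\emptyset$. At a block boundary this follows from $(*)$. Otherwise the current block is unflagged, so the accepted extension completes it to a quiet or fork block that is not junk. If fewer than $\ell$ of its positions have been played, $r$ is false in all of them. Then $h$ lies on the accepted history given by $(*)$ at the last boundary. If at least $\ell$ have been played, the mode and guess are already fixed. Feed $\sigma$ the environment moves of the accepted extension until the block ends. This gives either acceptance or a boundary where $(*)$ applies.

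Suppose that $h$ is not a birth history, or that $t$ does not object there. For any weather, let the environment from now on set $r$ exactly at the last position of each probe block. Then no worker is born, no objector appears, and no probe block is quiet. So $\Neg_h(t)=\Omega$, and we have the required weather.

It remains to treat an objection at a birth history $h$ of level $d$. Feed $t$ quiet blocks, each carrying the symbol that $t$ has just guessed, until $t$ chooses mode \emph{resign} or stops. Let $u\in\Gamma^*$ be the word of blocks completed by then. Call a word \emph{lost} if every weather that begins by spelling it lies in $\Neg_h(t)$. For every prefix $u'$ of $u$, the word $u'\,\fin_d$ is lost: with $r$ false, either $t$ stops without a verdict or (O2) rejects.

\emph{Case 1: $t$ stops, or it resigns and $u$ does not end with a $d$-critical symbol.} Then $u\gamma$ is lost for some $\gamma\in\Gamma$. If $t$ stops after making a guess in the unfinished block, take that guess. Otherwise any $\gamma$ works. Apply $(*)$ to $u\gamma\gamma\gamma\cdots$. Then $\sigma$ wins some $u'\,\fin_d$, where $u'$ is a prefix of $u$ or extends $u\gamma$. In both cases this word is lost.

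\emph{Case 2: $t$ resigns and $u$ ends with a $d$-critical symbol.} Then $u\,\chk_d$ is lost by (O3). Run $\sigma$ from $h$ on quiet blocks carrying $u$. If it resigns after a prefix $u'$ of $u$, it wins the lost word $u'\,\fin_d$. Otherwise the symbols of $h$ followed by $u$ form a proper prefix of $U$. This prefix ends with the closing bracket of a node $z'$ of level $d+1$ on which $e$ is defined. If the next mode is \emph{cover}, then $\sigma$ wins $u\,\chk_d$ by (A2).

Suppose finally that the next mode is \emph{pass}. Either $d=0$ and $e(z')$ is a root, or the worker was born at $e(z)$ for the parent $z$ of $z'$, and $e(z')$ is a child of $e(z)$. In both cases the opening bracket of $e(z')$ occurs in $u$, and (W3) permits a fork there. Let the environment take this fork and otherwise stay quiet. The new worker covers until $z'$ opens, passes until $z'$ closes, and then resigns. So $\sigma$ wins $u\,\chk_d$ by (A3).

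In every case $\sigma$ wins a lost word, which gives the contradiction. By Lemma~\ref{lem:local}, $\sigma$ is best-effort. This proves Lemma~\ref{lem:hard}.\qed

\subsection{Proofs of Lemmas~\ref{lem:arena}, \ref{lem:local}, and~\ref{lem:rank}--\ref{lem:bound}}

\begin{proof}[Proof of Lemma~\ref{lem:arena}]
Take a complete \DFA for $\E$ with initial state $s_0$ and transition function $\delta_\E$. Let $R_s$ be the set of weathers $v$ for which there is $\rho$ such that every nonempty trace consistent with $(v,\rho)$ leads from $s$ to an accepting state. Then
\[
c^{-1}R_s=\bigcap_{a\in A}\ \bigcup\{R_{s'}: b\in B,\ s'=\delta_\E(s,a,c,b)\text{ is accepting}\}.
\]
The alternating safety automaton with these transitions recognizes $R_s$ from $s$, since its run trees correspond to the maps $\rho$. Let $\D_0$ be the Boolean algebra generated by the sets $R_s$. It is closed under each $c^{-1}$, and standard automata constructions compute it and its operations in elementary time.

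For the empty history, $K$ equals $R_{s_0}$. Let $h'=h\cdot(a,c,b)$ lead to $s'$. If $s'$ is rejecting, then $K(h')=\emptyset$. Otherwise $K(h')=c^{-1}K(h)\cap R_{s'}$. The inclusion from left to right is clear. For the converse, take a witness for $cv\in K(h)$. Change it only from the move $a$ at $h$ onwards, so that it answers $b$ and then follows a witness for $v\in R_{s'}$.

Thus $K(h)\in\D_0$, and it can be updated deterministically. Take the reachable product of the \DFA for $\varphi$, the \DFA for $\E$, and this component.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $h$ lead to $q$, and let $t,t'$ have different first moves. We claim that $\Pos_q(t)\cap\Neg_q(t')\neq\emptyset$ iff a single $\eta\in\Sigma_{\E,\W}$ consistent with $h$ makes $t$ succeed and $t'$ fail after $h$. The implication from right to left is immediate.

For the other implication, take separate witnesses $(v,\rho)$ and $(v,\rho')$ with the same weather, both consistent with $h$. If $t'=\stp$, use $(v,\rho)$. Otherwise use $\rho'$ on the sequences that begin with the agent moves of $h$ followed by the first move of $t'$, and use $\rho$ elsewhere. Every trace consistent with the combination is consistent with one of the witnesses, so the combination enforces $\E$. It also produces both required plays. This proves the claim.

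If $t'$ beats $\sigma_h$, replace $\sigma_h$ by $t'$. By the claim, the result strictly dominates $\sigma$. Conversely, suppose that $\sigma'$ strictly dominates $\sigma$. Choose $\eta$ against which only $\sigma'$ succeeds, and let $h$ be the history at which the two strategies first differ against $\eta$. The claim, applied in both orders, shows that $\sigma'_h$ beats $\sigma_h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
(a) The strategy $\stp$ is flat, so $a\neq\stp$. Take $v\in\Pos_q(t)\cap\Neg_q(t)$. If $t'$ has a different first move and $\Neg_q(t')\cap\Pos_q(t)=\emptyset$, then $v\in K_q\setminus\Neg_q(t')\subseteq\Pos_q(t')$. So $t'$ beats $t$, which is impossible.

(b) Let $P=\Pos_q(t)$, and consider a subtree $t_{c,b}$ at its state $q'$. Its $\Pos$ set lies inside $c^{-1}P$, its $\Neg$ set lies outside, and their union is $K_{q'}$. So it is flat, with $\Pos$ set $K_{q'}\cap c^{-1}P$. Iterating $n$ times proves the statement.

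(c) The argument for (b) shows that all subtrees at depth at least $n$ are flat with $\Pos$ set in $\D_0$. This gives rank at most $n+1$, and the recursion for $\Pos$ gives $\Pos_q(t)\in\D_n$. Suppose that two such subtrees on one branch have the same state and the same $\Pos$ set. They then have the same $\Neg$ set. Replace the upper one by the lower one. Every ancestor keeps its first move and both sets, so the strategy remains good. When no such replacement is possible, the height is at most $n+|Q||\D_0|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Part (a) follows from the definitions. We have $K\in\Miss(P)$ iff $c^{-1}K\in\Miss(c^{-1}P)$ for all $c$. Together with \eqref{eq:rec}, this proves (b), and it proves (c) for the first three components of $\theta$.

A witness $t$ for $q\in\Flat(P)$ has $\Pos_q(t)=K_q\cap P$ and $\Neg_q(t)=K_q\setminus P$. A strategy with these sets and first move $a$ is unbeaten iff $(q,a')\notin\Gain(P,\Omega\setminus P)$ for all $a'\ne a$. Hence $q\in\Flat(P)$ iff some $a$ satisfies this condition and one of the following:
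\begin{itemize}
\item $a=\stp$, $q\in Q_F$, and $K_q\in\Miss(\Omega\setminus P)$;
\item $a=\stp$, $q\notin Q_F$, and $K_q\in\Miss(P)$;
\item $a\in A$, and $\delta(q,a,c,b)\in\Flat(c^{-1}P)$ for all $c,b$.
\end{itemize}
All these conditions are determined by the values $\theta(c^{-1}P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix an $(n+1)$-solution $(P_z)$, with a witnessing strategy for each leaf labelled by a state. Obtain $T_c$ from $T$ as follows.
\begin{itemize}
\item Relabel each group $z$ by $\mu(c^{-1}P_z)$.
\item Relabel by $\theta(c^{-1}P_z)$ each leaf $z$ that is labelled by a value of $\theta$ or has a flat witness.
\item Let $z$ be a leaf labelled $q$ whose witness $t$ is not flat and has first move $a$. Turn $z$ into a group labelled $\mu(c^{-1}P_z)$, with one child labelled $\delta(q,a,c,b)$ for each $b\in B$.
\end{itemize}
The sets $c^{-1}P_z$, together with the $\Pos$ sets of the subtrees $t_{c,b}$ at the new leaves, form an $n$-solution of $T_c$.

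Now let $(P^c_z)$ be an $n'$-solution of $T_c$ for each $c$. For each node $z$ of $T$, put $P'_z=\bigcup_c c\cdot P^c_z\in\D_{n'+1}$. The union conditions hold. By Lemma~\ref{lem:comp}, we have $\mu(P'_z)\subseteq\mu(P_z)$ in the first and third cases, and $\theta(P'_z)=\theta(P_z)$ in the second. It remains to find a witness at each leaf $z$ labelled by a state $q$.

If the old witness was flat, then $q\in\Flat(P_z)$ and $\Omega\setminus K_q\in\Miss(P_z)$. The same therefore holds for $P'_z$. So some good flat strategy has $\Pos$ set $K_q\cap P'_z=P'_z$. Its rank is at most $n'+1$ by Lemma~\ref{lem:rank}(b).

Otherwise let $t'$ play $a$ and then follow the witnesses at the new leaves below $z$ in the demands $T_c$. Then $\Pos_q(t')=P'_z$, the rank is at most $n'+1$, and all proper subtrees are good. Since $\Safe(P'_z)\subseteq\Safe(P_z)$, Lemma~\ref{lem:rank}(a) gives $(q,a')\notin\Safe(P'_z)$ for all $a'\neq a$. So $t'$ is not beaten either.
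\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
\emph{Bounding the levels.} Suppose that a non-root group has a proper descendant with the same label. Its constraint is redundant by Lemma~\ref{lem:comp}(a). Removing it and attaching its children to its parent preserves the existence and non-existence of $n$-solutions, for every $n$. So every demand is equivalent in this sense to one with at most
\[
H=2+2^{|\D_0|+|Q|(|A|+1)}
\]
levels. Let $V_n$ be the set of demands with at most $H$ levels that have an $n$-solution. Then $V_n\subseteq V_{n+1}$.

\emph{Stabilization.} Suppose that $V_n=V_{n+1}$, and let $T\in V_{n+2}$. The demands $T_c$ of Lemma~\ref{lem:step} have $(n+1)$-solutions. Passing to equivalent demands with at most $H$ levels shows that they have $n$-solutions. So $T\in V_{n+1}$. The chain is therefore constant from the least $L$ with $V_L=V_{L+1}$. For the moment we allow $L=\infty$.

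\emph{A bad sequence.} For each $n<L$, choose $T_n\in V_{n+1}\setminus V_n$ with the fewest nodes. The subtree at any non-root node of $T_n$ is in $V_{n+1}$, by restricting a solution. By minimality it is in $V_n$.

We claim that no $T\preceq T_n$ is in $V_n$. Otherwise take an $n$-solution of $T$, and one for each maximal subtree deleted from $T_n$ to obtain $T$. Combine them and recompute the unions at the groups of $T$. These unions only grow, so Lemma~\ref{lem:comp}(a) shows that the result is an $n$-solution of $T_n$. This is a contradiction. Since $T_i\in V_n$ for $i<n$, the sequence $T_0,T_1,\dots$ is bad.

\emph{Bounding the sizes.} Take an $(n+1)$-solution of $T_n$. At each group $z$, and for each minimal nonempty member of $\D_{n+1}$ inside $P_z$, keep one child whose set contains it. Delete the other children. The remaining nodes keep their sets, so we obtain $T\preceq T_n$ in $V_{n+1}$. If $T$ were smaller than $T_n$, it would be in $V_n$ by minimality, against the claim. So every node of $T_n$ has at most $|C|^{n+1}|\D_0|$ children.

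Let $M$ be an elementary bound on both $(2|C||\D_0|)^H$ and the number of labels. Then $T_n$ has at most $M$ levels and at most $M^{n+1}$ nodes. Lemma~\ref{lem:bad} gives $L\le F_{\varepsilon_0}(p(M))$. If a blameless strategy exists, the one-node demand labelled $q_0$ lies in some $V_n$, and hence in $V_L$. Its witness is blameless and has rank at most $L$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:size}, and~\ref{thm:easy}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\psi=\neg\varphi$, Lemma~\ref{lem:hard} gives a primitive recursive reduction from coverability of nested counter systems. This proves hardness. The algorithm for \Avoid runs in time elementary in $F_{\varepsilon_0}(p(M))$ and the input size, once this number is computed. Both the computation of the bound and the elementary overhead stay within $\Fe$ \citep[Theorem~5.1 and Lemma~4.6]{Schmitz16}.
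\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Suppose that the statement fails for some $f\in\Fl$. Running $\textsc{Check}$ on all strategies of height at most $f(|\psi|)$ then decides the three-atom case within a time bound in $\Fl$. This contradicts its $\Fe$-hardness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
For checking, unfold the transducer and apply $\textsc{Check}$.

If $\W=\emptyset$, then $\Omega$ is a singleton and every $\D_n$ equals $\{\emptyset,\Omega\}$. The sets $R_s$ are found by solving a safety game, and $Q$ has doubly exponential size. The triples $(q,\Pos_q(t),\Neg_q(t))$ of good strategies are generated from those of their subtrees by taking unions and testing $\Gain$. This is a least fixpoint over at most $4|Q|$ triples. The possible unions are found by scanning the moves $b$ one at a time, so the computation takes doubly exponential time.

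If $\W=\X$, then $B$ is a singleton and every strategy is flat. So a blameless strategy exists iff $q_0\in\Flat(P)$ for some $n$ and some $P\in\D_n$. The sets $\theta(\D_n)$ increase with $n$, and each determines the next by Lemma~\ref{lem:comp}(c). They stabilize after at most as many steps as there are values of $\theta$. We may thus take $n$ elementary. The witness has $\Pos$ set $K_{q_0}\cap P\in\D_n$, so Lemma~\ref{lem:rank}(b,c) gives an elementary bound on the height. Exhaustive search with $\textsc{Check}$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bad}}

We use the method of residuals and reflections of \citet{SS11}. A map $f$ between quasi-orders is a \emph{reflection} if $f(x)\le f(x')$ implies $x\le x'$. Reflections send bad sequences to bad sequences.

An \emph{expression} is a finite sum of finite products of terms $\mathsf M(E)$, where $E$ is again an expression. Sums are disjoint unions, products are ordered componentwise, and $\mathsf M(E)$ is the set of finite multisets over $E$ under injective embedding. Products of expressions are expanded by distributivity. Define an ordinal $o(E)<\varepsilon_0$ by using natural sum and natural product, together with $o(\mathsf M(E))=\omega^{\omega^{o(E)}}$. All coefficients in the hereditary Cantor normal form of $o(E)$ are bounded by the size of $E$.

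For $x\in E$ we define an expression $E/x$ and a reflection from $\{x'\in E:x\not\le x'\}$ to $E/x$.
\begin{itemize}
\item In a sum, replace the summand $E'$ that contains $x$ by $E'/x$.
\item For a product and $x=(x_1,\dots,x_s)$, take the sum over $i$ of the products in which the $i$-th factor $E_i$ is replaced by $E_i/x_i$. Send $x'$ to a summand $i$ with $x_i\not\le x'_i$.
\item For a multiset $x=\{x_1,\dots,x_s\}$, let $\mathsf M(E)/x=\sum_{1\le i\le s}\sum_{0\le j<s}E^j\times\mathsf M(E/x_i)$. If $x\not\le x'$, then for some $i$ fewer than $s$ elements of $x'$ are above $x_i$, since otherwise $x$ embeds greedily. List those elements as a tuple, and reflect the others into $E/x_i$.
\end{itemize}
By induction, $o(E/x)<o(E)$. Here we use that the ordinals below $\omega^\alpha$ are closed under natural sum, that those below $\omega^{\omega^\alpha}$ are also closed under natural product, and that $\alpha<\omega^{\omega^\alpha}$ for $\alpha<\varepsilon_0$. Call the largest cardinality of a multiset occurring in an element its \emph{width}. The reflections do not increase width. The size of $E/x$ is bounded by a primitive recursive function of the size of $E$ and the width of $x$.

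Trees over $M$ labels with at most $d$ levels form an expression $G_d$. Here $G_0$ is the empty sum, and $G_{d+1}$ is the sum of $M$ copies of $\mathsf M(G_d)$. If $\tau_j$ is the tower of $j$ copies of $\omega$, then $o(G_d)<\tau_{2d+1}$. Given the bad sequence, put $E_0=G_M$ and $E_{n+1}=E_n/x_n$, where $x_n$ is the image of $T_n$ under the first $n$ reflections. The ordinals $o(E_n)$ strictly decrease. The size of $E_n$ is bounded by a primitive recursive function of $M$ and $n$. So there is a fixed, strictly increasing, primitive recursive $g$, with $g(x)>2x$, such that the coefficients of $o(E_n)$ are at most the $n$-fold iterate $g^n(g(M))$.

We now use the length function theorem for ordinals \citep{Schmitz14}. Suppose that the coefficients of $\alpha$ are at most $x$. Then a decreasing sequence below $\alpha$, whose $n$-th term has coefficients at most $g^n(x)$, has length at most the Cicho\'n function $g_\alpha(x)$. This is at most the Hardy function $g^\alpha(x)$. Moreover, $g^{\omega^\beta}=F_{g,\beta}$, the fast-growing function with base function $g$.

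Take $x=g(M)$ and $\alpha=\tau_{x+2}\geq\tau_{2M+1}$. The length of the bad sequence is at most $F_{g,\tau_{x+1}}(x)=F_{g,\varepsilon_0}(x)$. Since $g$ is primitive recursive, $F_{g,\varepsilon_0}\le F_{\varepsilon_0}\circ p'$ for some $p'\in\Fl$ \citep[proof of Theorem~4.2]{Schmitz16}. The lemma follows with $p=p'\circ g$.\qed

\end{document}
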